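\documentclass[11pt,letterpaper]{article}
\usepackage{mathpazo,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{inftheorem}{Informal Theorem}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{The Complexity of Learning Truncated Boolean Product Distributions: A Trichotomy and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a Boolean product distribution, with natural parameters $z\in[-R,R]^n$, from samples conditioned on a given formula. Polynomially many samples determine the truncated distribution, and they determine $z$ when the truncated covariance is well conditioned. The general-purpose efficient algorithms, however, need either a large survival mass or local moves inside the truncation set. We show that this gap is inherent and determine where it arises. Our computational lower bounds use SXDH, a standard assumption on bilinear groups.

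First, estimation is hard for bounded-degree CNF formulas even when the anti-concentration parameter is a constant and only one coordinate of $z$ is unknown. Second, we prove a trichotomy for all finite Boolean constraint languages. Learning takes polynomial time for monotone languages and for systems of equalities and disequalities. The other languages defined by implications all give the same problem, which reduces to approximating \#BIS. Every remaining language is hard once $R$ is a large enough constant. Third, for $k$-CNF formulas of maximum degree $d$, learning the distribution changes from efficient to hard at $d=(1+o_k(1))\,e^{R}(1+e^{-R})^k/(ek)$.
\end{abstract}

\section{Introduction}

A sample is \emph{truncated} if it is observed only when it falls in some set $S$. Correcting for this bias is one of the oldest problems in statistics. In discrete models it arises whenever hard constraints rule out some of the configurations.

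The algorithmic theory in high dimensions began with the work of Daskalakis, Gouleakis, Tzamos and Zampetakis on Gaussians \cite{DGTZ18}. Fotakis, Kalavasis and Tzamos \cite{FKT22} carried it over to product distributions on $\{0,1\}^n$ and gave two algorithms. The first maximizes the truncated likelihood. It needs anti-concentration, and it needs the survival mass of $S$ to be large enough for rejection sampling. The second needs \emph{fatness}: flipping any one coordinate of a sample must keep it in $S$ with noticeable probability. Chauhan and Panageas \cite{CP26} sharpened the second algorithm and extended it to flips of boundedly many coordinates. They observed that the lower bound of \cite{FKT22} involves anti-concentration but not the survival mass, and they asked for efficient algorithms that depend on neither the mass nor strong local connectivity.

This question matters most when $S$ is the solution set of a system of constraints, since the mass is then typically exponentially small. Evaluating the likelihood is a counting problem, and it is often NP-hard. But that does not make learning hard, because samples carry information that the learner could not compute alone. For example, independent sets are hard to count, yet the vertex weights are easy to estimate from random independent sets. We therefore ask:
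\begin{center}
\textit{For which kinds of constraints can a truncated Boolean product distribution\\ be learned in polynomial time?}
\end{center}
We answer this for every finite Boolean constraint language, up to the complexity of a single problem that reduces to \#BIS. For bounded-degree $k$-CNF formulas we find the threshold, including its leading constant.

\subsection{Our Results}

The learner receives a formula $\Phi$ and independent samples from the distribution $\mu_{z\mid\Phi}(x)\propto e^{z^\top x}$ on its solutions, where $\|z\|_\infty\le R$ for a constant $R$. In \emph{distribution learning} the goal is to approximate $\mu_{z\mid\Phi}$ in total variation distance. In \emph{parameter estimation} the goal is to recover $z$, under the promise that the truncated covariance is at least $\lambda I$, in time polynomial in $1/\lambda$ and the other parameters. Both problems have polynomial sample complexity for every formula. Our computational lower bounds assume SXDH, the decisional Diffie--Hellman assumption in both source groups of a pairing.

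The first result shows that anti-concentration alone is not enough, even with a full description of $S$.

\begin{inftheorem}[No efficient estimator without survival mass]
No polynomial-time algorithm estimates $z$ to constant accuracy for bounded-degree CNF formulas. This holds even when the truncated covariance is at least $I/5$, and all coordinates but one are $\frac12$-fat and have known parameters.
\end{inftheorem}

Our main result identifies the constraints that cause this hardness. A \emph{language} is a finite set of Boolean relations from which formulas are built.

\begin{inftheorem}[Trichotomy]
For every language, distribution learning falls into one of three cases.
\begin{enumerate}
\item If the language is monotone, or is defined by equalities and disequalities, the problem is solvable in polynomial time.
\item Otherwise, if it is defined by implications, the problem is the same as for the single relation $x\to y$, and it reduces to approximating \#BIS.
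\item In all other cases the problem is hard for every large enough constant $R$.
\end{enumerate}
The same classification holds for parameter estimation, after discarding the constraints that make $z$ unidentifiable.
\end{inftheorem}

Here \#BIS is the problem of counting independent sets in bipartite graphs. Monotone constraints together with anti-concentration imply fatness, and equalities and disequalities destroy identifiability. So, with the possible exception of implications, \emph{a language admits efficient parameter estimation for every $R$ exactly when its well-conditioned instances are automatically fat}. In particular, estimation is hard for 2-CNF formulas, for Horn formulas, and for systems of parity constraints. A single parity constraint is the motivating example for the algorithm of \cite{CP26}.

The last result allows arbitrary clauses and restricts how often a variable occurs.

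\begin{inftheorem}[Sharp threshold]
Fix $R>0$, let $k$ be large, and set
\[
d_c=\frac{e^R(1+e^{-R})^k}{ek}.
\]
For $k$-CNF formulas of degree at most $(1-o(1))d_c$, the vector $z$ can be estimated efficiently to $\ell_\infty$-error $\epsilon$ from $O(\log n/\epsilon^2)$ samples. For degree $(1+o(1))d_c$, distribution learning is hard.
\end{inftheorem}

All three lower bounds start from one construction: an explicit set that is easy to recognize, but whose size cannot be determined to within a factor of two even with the help of uniform samples. A change of $\log 2$ in one natural parameter compensates for this hidden factor.

\subsection{Related Work}

The closest works are \cite{FKT22,CP26}. Their lower bounds are information-theoretic, and do not apply to well-conditioned instances with a known truncation set. Galanis, Kalavasis and Kandiros \cite{GKK24} and Galanis, Goldberg and Zhang \cite{GGZ} study $k$-CNF truncation with one sample and one parameter shared by all variables. The latter paper uses the local lemma to find flippable variables when $d\le(1+e^{-R})^k/(ek)$. Its impossibility results are statistical, and for fixed $R$ they require a degree that is larger by a factor exponential in $k$. Our algorithmic bound follows the same strategy and gains the factor $e^R$ from the lopsided local lemma \cite{ES91,HSS11}. Our lower bound shows that the result is tight in the many-sample setting.

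Recovering parameters from \emph{marginals} is known to be as hard as approximate counting \cite{BGS14,Mon15,SV14}. These reductions do not supply samples, and they apply to models that are easy to learn from samples. There are also lower bounds for identity testing \cite{BBCSV20} and for models with hidden variables \cite{BMV08}. De, Diakonikolas and Servedio \cite{DDS15} and Risteski and Vuong \cite{RV26} encode signature verification in a formula or an Ising model, and conclude that \emph{generating new samples} is hard. In their instances the parameters are known or easy to estimate. We borrow from them the idea of encoding a cryptographic verifier. Ours checks a Groth--Sahai proof \cite{GS08}, and the property we use is that the number of accepted inputs depends on the hidden type of the key.

Our classification is in the tradition of Schaefer \cite{Sch78} and of the trichotomies for approximate counting \cite{DGJ10,BDGJM13}. It agrees with the classification of counting with arbitrary unary weights, except that monotone languages become tractable. These languages are also exceptional for bounded-degree counting \cite{DGJR12}. Whether \#BIS has a fully polynomial randomized approximation scheme (FPRAS) is open; see \cite{LY26} for a recent subexponential algorithm.

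\section{Preliminaries}

\subsection{Notation}
Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$. We write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped. A subset of $\{0,1\}^r$ is \emph{full-dimensional} if its affine span is $\R^r$. A formula $\Phi$ on $n$ variables has size $|\Phi|\ge n$, and its \emph{degree} is the largest number of constraints containing one variable. Real numbers are handled to polynomially many bits. The resulting errors are exponentially small, and we suppress them.

\subsection{Truncated Boolean Product Distributions}
For $z\in\R^n$, let $\mu_z$ be the product distribution with $\Pr[x_i=1]=\sigma(z_i)$. If $\Phi$ has solution set $S\ne\emptyset$, let $\mu_{z\mid\Phi}$ be $\mu_z$ conditioned on $S$. Coordinate $i$ is \emph{flippable} in $x\in S$ if $x^{\oplus i}\in S$. The distribution is \emph{$\gamma$-fat} in coordinate $i$ if this happens with probability at least $\gamma$, and it is $\gamma$-fat if this holds for every $i$.

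\begin{fact}[\cite{FKT22,CP26}]\label{fact:flip}
Conditional on $i$ being flippable, $x_i$ is Bernoulli with mean $\sigma(z_i)$. If $|z_i|\le R$, then $O(e^{2R}\epsilon^{-2}\log(2/\delta))$ such samples give an estimate in $[-R,R]$ that is within $\epsilon$ of $z_i$ with probability $1-\delta$.
\end{fact}

\begin{definition}[Learning problems]
Fix $R>0$ and a class of formulas. The learner receives a satisfiable $\Phi$ in the class, $\epsilon\in(0,1)$, and independent samples from $\mu_{z\mid\Phi}$ for an unknown $z\in[-R,R]^n$. It outputs $\hat z\in[-R,R]^n$ and must succeed with probability $2/3$.
\begin{itemize}
\item \emph{Distribution learning} requires $\TV(\mu_{\hat z\mid\Phi},\mu_{z\mid\Phi})\le\epsilon$. It is \emph{efficient} if it takes time $\poly(|\Phi|,1/\epsilon)$.
\item In \emph{parameter estimation} the learner also receives $\lambda>0$ with $\Cov(\mu_{z\mid\Phi})\succeq\lambda I$, and must achieve $\|\hat z-z\|_2\le\epsilon$. It is \emph{efficient} if it takes time $\poly(|\Phi|,1/\lambda,1/\epsilon)$.
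\end{itemize}
\end{definition}

Our lower bounds allow more general hypotheses. A \emph{weight circuit} computes a nonnegative function on $\{0,1\}^n$ and represents the distribution proportional to that function. We call distribution learning \emph{hard} if no polynomial-time algorithm achieves $\epsilon=1/100$, even when it may output any weight circuit.

\begin{proposition}\label{prop:basic}
The following hold for every class of formulas.
\begin{enumerate}
\item If the mean of $\mu_{y\mid\Phi}$ can be computed to $\ell_\infty$-error $\xi$ in randomized time $\poly(|\Phi|,1/\xi)$ for all $y\in[-R,R]^n$, then distribution learning is efficient.
\item If distribution learning is efficient, then so is parameter estimation.
\item With unbounded time, polynomially many samples suffice for both problems.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $L(y)=D_{\mathrm{KL}}(\mu_{z\mid\Phi}\|\mu_{y\mid\Phi})$ is convex. Its gradient is the mean of $\mu_{y\mid\Phi}$ minus the mean of $\mu_{z\mid\Phi}$. We compute the first to error $\xi$ and estimate the second to error $\xi$ from samples. After $T$ steps of projected gradient descent on $[-R,R]^n$, the average iterate satisfies $L=O(Rn(T^{-1/2}+\xi))$. Pinsker's inequality gives the first claim.

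For the second, put $t=\epsilon\sqrt\lambda/2$ and learn $P=\mu_{z\mid\Phi}$ to error $\tau=\lambda t/(8n)$. Let $Q=\mu_{\hat z\mid\Phi}$ and $v=\hat z-z$. Then $\log(Q(x)/P(x))$ is $v^\top x$ plus a constant. Wherever its absolute value exceeds $t$ we have $|Q(x)-P(x)|\ge tP(x)/2$, so such points have $P$-mass at most $4\tau/t$. For independent $x,x'\sim P$,
\[
2\lambda\|v\|_2^2\le\E\,(v^\top(x-x'))^2\le4t^2+\frac{8\tau}{t}\,n\|v\|_2^2=\lambda\epsilon^2+\lambda\|v\|_2^2 .
\]
Hence $\|v\|_2\le\epsilon$. The third claim follows by computing the means by enumeration.
\end{proof}

\subsection{Bilinear Groups}
A bilinear group generator takes a security parameter $1^\kappa$ and outputs, in polynomial time, groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q\ge2^\kappa$, generators of $\mathbb G_1$ and $\mathbb G_2$, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. As for the usual elliptic-curve groups, elements have unique fixed-length encodings, and membership, the group operations and the pairing are computable in deterministic polynomial time. For a matrix $M$ over $\F_q$, let $[M]_j$ be the matrix obtained by raising the generator of $\mathbb G_j$ to each entry of $M$.

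\begin{assumption}[SXDH; see \cite{GS08}]
There is a bilinear group generator with the following property for both $j=1$ and $j=2$. Let $u=(1,\xi)^\top$, and let $\xi,t\in\F_q$ and $m\in\F_q^2$ be uniform. Given the groups, no polynomial-time algorithm distinguishes $([u]_j,[tu]_j)$ from $([u]_j,[m]_j)$ with non-negligible advantage.
\end{assumption}

By a hybrid argument, the same holds for one $u$ and polynomially many independent $t$ and $m$.

\section{Hardness of Estimation without Survival Mass}\label{sec:hard}

We begin with instances whose statistical behavior is almost that of the uniform distribution.

\begin{theorem}\label{thm:hard}
Assume SXDH. There is an absolute constant $K$ such that the following holds for every $c\in(0,1)$. No polynomial-time algorithm, given $\Phi$ and samples from $\mu_{z\mid\Phi}$, decides with probability $2/3$ whether $z=0$ or $z=-(\log2)e_1$, even under all of these promises:
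\begin{enumerate}
\item $\Phi$ is a CNF formula with degree at most $K$ and clauses of width at most $33$.
\item $\Cov(\mu_{z\mid\Phi})\succeq I/5$, and $\Pr[|v^\top x-t|\ge\frac1{100}]\ge\frac1{100}$ for all unit vectors $v$ and all $t\in\R$.
\item $\mu_{z\mid\Phi}$ is $\frac12$-fat in every coordinate other than the first.
\item The survival mass is at least $\exp(-n^c)$.
\item The two candidate distributions are at total variation distance at least $1/7$.
\end{enumerate}
\end{theorem}

\emph{Remark:} Item 2 includes the anti-concentration assumption of \cite{FKT22} with a constant parameter. By item 5, a constant number of samples suffices for an unbounded learner. Thus the dependence on the survival mass $\alpha$ cannot be removed, or reduced to $\poly(\log(1/\alpha))$.

\subsection{Proof Sketch}
Consider the equation $fg=h\pi$ over $\F_q$, in the unknowns $f,g,\pi$. It has $q^2$ solutions when $h\ne0$ and $2q^2-q$ solutions when $h=0$. A pairing can check such an equation when all the quantities are given in the exponent. In a matrix version of the equation, SXDH hides which case we are in, and we show that it does so even when uniform solutions are revealed. Adding a second set of known size, selected by a bit $b$, gives the next lemma.

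For a circuit $C$ with a distinguished input bit $b$, and for $w\in\{0,1\}$, let $\nu_{C,w}$ be the distribution on accepted inputs with probabilities proportional to $2^{-wb}$.

\begin{lemma}[A hidden factor of two]\label{lem:hidden}
Assume SXDH. There are distributions $\mathcal D_0,\mathcal D_1$ on circuits of size $\poly(\kappa)$, with at least $\kappa$ inputs, such that:
\begin{enumerate}
\item For $C$ in the support of $\mathcal D_w$, we have $|\nu_{C,w}(b=1)-\frac12|\le2^{-\kappa}$.
\item Given $C\sim\mathcal D_w$ and polynomially many samples from $\nu_{C,w}$, no polynomial-time algorithm distinguishes $w=0$ from $w=1$ with non-negligible advantage.
\end{enumerate}
\end{lemma}

To transfer this to a class of formulas, a reduction has to convert the samples as well as the circuit, and it must do so without knowing $w$.

\begin{definition}[Lifting]
A \emph{lifting} computes from such a circuit $C$, in polynomial time, a formula $\Phi$ and vectors $z^0,z^1\in[-R,R]^n$. It also provides a polynomial-time randomized map $\Lambda$ from accepted inputs $\omega$ to points $x\in\{0,1\}^n$ such that:
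\begin{enumerate}
\item The output $x$ determines $\omega$, and its probability $\Lambda(x\mid\omega)$ is computable in polynomial time.
\item For both values of $w$, the image of $\nu_{C,w}$ under $\Lambda$ is within $2^{-\kappa}$ of $\mu_{z^w\mid\Phi}$ in total variation distance.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:lift}
Assume SXDH and fix a lifting. Draw $w$ uniformly and $C\sim\mathcal D_w$. Given $\Phi,z^0,z^1$ and samples from $\mu_{z^w\mid\Phi}$, no polynomial-time algorithm outputs $w$ with probability $2/3$. Nor does one output, with probability $2/3$, a weight circuit within distance $1/100$ of $\mu_{z^w\mid\Phi}$.
\end{lemma}

Theorem~\ref{thm:hard} follows from a lifting that writes down the gates of $C$ and replaces every wire other than $b$ by a random encoding on eleven bits. The proofs are in Appendix~\ref{app:hard}.

\section{A Trichotomy for Constraint Languages}\label{sec:tri}

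A \emph{language} $\Gamma$ is a finite set of nonempty Boolean relations. A \emph{$\Gamma$-formula} is a conjunction of constraints, each of which applies a relation of $\Gamma$ to a tuple of variables and constants. We distinguish three types of language, according to the constraints needed to define their relations. Unit clauses are allowed in all three.
\begin{itemize}
\item $\Gamma$ is \emph{negative} if each of its relations is a conjunction of clauses with only negative literals. \emph{Positive} is defined symmetrically, and $\Gamma$ is \emph{monotone} if it is negative or positive.
\item $\Gamma$ is \emph{2-affine} if each of its relations is a conjunction of constraints $x=y$ and $x\ne y$.
\item $\Gamma$ is \emph{implicational} if each of its relations is a conjunction of constraints $x\to y$.
\end{itemize}

\begin{theorem}[Distribution learning]\label{thm:tri}
Let $\Gamma$ be a language.
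\begin{enumerate}
\item If $\Gamma$ is monotone or 2-affine, distribution learning is efficient for every $R$.
\item Otherwise, if $\Gamma$ is implicational, then $\Gamma$-formulas and $\{\to\}$-formulas can be translated into each other in polynomial time. Distribution learning is efficient for every $R$ if \#BIS has an FPRAS.
\item Otherwise, under SXDH, there is $R_0(\Gamma)$ such that distribution learning is hard for all $R\ge R_0(\Gamma)$.
\end{enumerate}
\end{theorem}

If the covariance is nonsingular, then every constraint of $\Phi$, viewed as a relation on its distinct variables, is full-dimensional. Let $\Gamma^\circ$ be the finite set of full-dimensional relations obtained from $\Gamma$ by substituting constants and identifying variables. Only these matter for parameter estimation.

\begin{theorem}[Parameter estimation]\label{thm:par}
Let $\Gamma$ be a language.
\begin{enumerate}
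\item If $\Gamma^\circ$ is monotone, then every instance with covariance at least $\lambda I$ is $\lambda$-fat, and parameter estimation is efficient for every $R$.
\item Otherwise, if $\Gamma^\circ$ is implicational, the problem is equivalent to that for $\{\to\}$. It is efficient for every $R$ if \#BIS has an FPRAS.
\item Otherwise, under SXDH, there is $R_0(\Gamma)$ such that parameter estimation is not efficient for any $R\ge R_0(\Gamma)$, even with $\epsilon=1/3$ and $\lambda=\Omega(1/n)$.
\end{enumerate}
\end{theorem}

\emph{Remark:} We do not prove that the second case is either efficient or hard. A hardness proof would rule out an FPRAS for \#BIS.

\subsection{Proof Sketch}
The algorithms use Fact~\ref{fact:flip} and Proposition~\ref{prop:basic}. For hardness, each property that $\Gamma$ lacks supplies a gadget. A relation that is not negative biases a variable towards $1$, and one that is not positive biases it towards $0$. A relation that is not 2-affine correlates two variables without tying them together. A relation that is not implicational correlates two variables negatively.

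We join these gadgets into stars. Summing out the center of a star with $j$ arms creates an interaction of order $j$, whose sign we can choose and whose strength we can tune. Working down from the highest order, we build any energy function of bounded degree exactly. This step follows the way hidden units are used to represent interactions in Boltzmann machines \cite{You96,MR17}.

We apply the construction to a large multiple of the number of violated clauses in Theorem~\ref{thm:hard}. Given the original variables, the stars are independent and have constant size, so samples can be lifted. The same independence gives the lower bound on the covariance. The proofs are in Appendix~\ref{app:tri}.

\section{A Sharp Threshold for Bounded-Degree $k$-CNF Formulas}\label{sec:thr}

A \emph{$(k,d)$-formula} is a CNF formula of degree at most $d$ in which every clause has exactly $k$ distinct variables. Recall that $d_c=e^R(1+e^{-R})^k/(ek)$.

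\begin{theorem}\label{thm:thr}
Fix $R>0$ and $\eta\in(0,1)$. The following hold for every sufficiently large constant $k$.
\begin{enumerate}
\item If $d\le(1-\eta)d_c$, then $\mu_{z\mid\Phi}$ is $\bigl(1-\frac{1+e^R}{k}\bigr)$-fat for every $(k,d)$-formula $\Phi$ and every $z\in[-R,R]^n$. Hence $O(e^{2R}\epsilon^{-2}\log(2n/\delta))$ samples suffice to estimate $z$ efficiently to $\ell_\infty$-error $\epsilon$ with probability $1-\delta$, and distribution learning is efficient.
\item If $d\ge(1+\eta)d_c$, then under SXDH distribution learning is hard for $(k,d)$-formulas. Unconditionally, estimating $z$ to $\ell_\infty$-error $R/2$ with no promise on the covariance requires $\exp(n^{\Omega(1)})$ samples.
\end{enumerate}
\end{theorem}

\emph{Remark:} This threshold differs from those for satisfiability and for counting. It is exponentially smaller in $k$ than the satisfiability threshold $(2/e+o(1))2^k/k$ of \cite{GST16}. When $R<\log(1+\sqrt2)$, it is exponentially larger than the degree $5\cdot2^{k/2}$ at which approximate counting is already NP-hard \cite{BGGGS19}.

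\subsection{Proof Sketch}
Suppose $x$ has parameter $R$ and lies in $D$ clauses $x\vee\neg y_1\vee\dots\vee\neg y_{k-1}$, where the $y_i$ are otherwise independent with log-odds $h$. Then $x$ has log-odds
\begin{equation}\label{eq:rec}
\phi(h)=R-D\log\bigl(1-\sigma(h)^{k-1}\bigr).
\end{equation}
The value $d_c$ is asymptotically the point at which $\phi$ loses its fixed points. Above it, the iterates grow geometrically. Trees of polynomial size then fix a variable up to exponentially small error, and we use such variables to pad short clauses, much as forced variables are used in \cite{KST93}. Below it, a lopsided local lemma shows that no formula produces a large bias. The proofs are in Appendix~\ref{app:thr}.

\section*{Conclusion and Future Work}
For truncation by local constraints, a well-conditioned covariance does not make estimation tractable. Apart from the case of implications, the languages that allow efficient estimation for every $R$ are those that guarantee fatness. For bounded-degree $k$-CNF formulas, efficient distribution learning ends asymptotically where the guarantee of fatness ends.

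Three questions remain. (i) Can implication formulas be learned in polynomial time without an FPRAS for \#BIS? (ii) What is the degree threshold for parameter estimation under the promise $\lambda\ge1/\poly(n)$? The hard instances of Theorem~\ref{thm:thr} do not satisfy it. (iii) How does the classification in Theorem~\ref{thm:par} change for small $R$?

\appendix
\section{Omitted Proofs of Section \ref{sec:hard}}\label{app:hard}

Throughout the appendices, $\kappa$ is sufficiently large.

\subsection{Proof of Theorem \ref{thm:hard}}
Let $C$ be a circuit from Lemma~\ref{lem:hidden}, with fan-in and fan-out at most two. Introduce a \emph{wire variable} for each input and each gate. Add a constraint for each gate, and one requiring the output to be $1$. Each constraint has at most three variables, each variable is in at most three constraints, and the solutions correspond bijectively to the accepted inputs.

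Keep $b$ as the coordinate $x_1$. Replace every other wire variable by a block of eleven bits $(s,a_1,\dots,a_5,a'_1,\dots,a'_5)$. The value of the block is the parity of $a$ if $s=0$, and the parity of $a'$ if $s=1$. Each value has $2^{10}$ encodings. A uniform encoding of either value has two properties:
\begin{itemize}
\item Any four of its bits are independent and uniform. Indeed, $s$ is uniform, and given $s$ the only restriction is a parity of five bits.
\item Each bit can be flipped without changing the value with probability $1/2$. For $a_i$ this happens when $s=1$, for $a'_i$ when $s=0$, and for $s$ when the two parities agree.
\end{itemize}
Write each constraint as a CNF formula on its at most $33$ bits. Call the result $\Phi_0$, and let $n_0\ge\kappa$ be its number of variables. Put $z^w=-w(\log2)e_1$. Let $\Lambda$ evaluate the circuit and encode the wires independently and uniformly. Every accepted input has the same number of encodings, so $\Lambda$ maps $\nu_{C,w}$ exactly to $\mu_{z^w\mid\Phi_0}$. This is a lifting. By Lemma~\ref{lem:lift}, it remains to check the promises for $z=z^w$ and $C$ in the support of $\mathcal D_w$.

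Items 1 and 3 hold by construction. Any four coordinates of $x$ are independent, and each has mean within $2^{-\kappa}$ of $1/2$. So the covariance is diagonal and at least $I/5$. For a unit vector $v$, write $X=v^\top x-t=m+Y$ with $m=\E X$. Four-wise independence gives $\E Y^4\le3(\E Y^2)^2$, and hence
\[
\E X^4\le8\bigl(m^4+\E Y^4\bigr)\le24(\E X^2)^2 .
\]
Since $\E X^2\ge1/5$, the Paley--Zygmund inequality gives $\Pr[X^2\ge1/10]\ge1/96$. This proves item 2.

Replacing $z^w$ by $z^{1-w}$ doubles or halves the odds of $x_1=1$. Its probability therefore changes by $1/6\pm o(1)$, which proves item 5. Finally, the survival mass is at least $3^{-n_0}$. Adding unconstrained variables with parameter $0$ until $n\ge(2n_0)^{1/c}$ gives item 4 and preserves the other items. \qed

\subsection{Proof of Lemma \ref{lem:hidden}}
\paragraph{The construction.}
Let $u=(1,\xi)^\top$ and $v=(1,\zeta)^\top$ with $\xi,\zeta\in\F_q$ uniform. These are the first columns of two matrices $U,V\in\F_q^{2\times2}$. When $w=0$, the second columns are uniform subject to $U$ and $V$ being invertible. When $w=1$, they are uniform multiples of $u$ and $v$. In that case $U=ua^\top$ and $V=vc^\top$, where $a$ and $c$ have first entry $1$ and a uniform second entry.

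Let $W$ be the set of tuples $(f,g,\Pi,\Theta)$, with $f,g\in\F_q^2$ and $\Pi,\Theta\in\F_q^{2\times2}$, that satisfy
\begin{equation}\label{eq:gs}
fg^\top=U\Pi+\Theta V^\top .
\end{equation}
This is the Groth--Sahai verification equation for the statement that two committed scalars have product zero. The cases $w=0$ and $w=1$ are their hiding and binding keys \cite{GS08}. Encode a tuple as $([f]_1,[g]_2,[\Pi]_2,[\Theta]_1)$. Given the key $([U]_1,[V]_2)$, the pairing checks \eqref{eq:gs} on encodings.

The circuit $C(b,\tau)$ contains the groups and the key. For $b=1$ it accepts if $\tau$ encodes an element of $W$. For $b=0$ it accepts if $\tau$, read as a nonnegative integer, is less than $q^8$.

\paragraph{Counting.}
If $w=0$, then $(f,g,\Pi)$ is arbitrary and determines $\Theta$. So $|W|=q^8$.

For a nonzero $y\in\F_q^2$, let $y_\perp$ be a nonzero vector with $y_\perp^\top y=0$. If $w=1$, the linear map $(\Pi,\Theta)\mapsto U\Pi+\Theta V^\top$ has image $\{M:u_\perp^\top Mv_\perp=0\}$. This has dimension $3$, so the kernel has dimension $5$. The matrix $fg^\top$ lies in the image exactly when $f\in\spn(u)$ or $g\in\spn(v)$. Let $W_A$ and $W_B$ be the parts of $W$ defined by these two conditions. Then
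\[
|W_A|=|W_B|=q^8,\qquad|W_A\cap W_B|=q^7,\qquad|W|=2q^8-q^7 .
\]
In both cases $2^{-w}|W|/q^8\in[1-\frac1{2q},1]$, which proves item 1.

\paragraph{Indistinguishability.}
By item 1, $b$ can be simulated by a fair coin, and samples with $b=0$ are easy to produce. It suffices to show that $w$ is hidden given the key and polynomially many encodings of uniform elements of $W$. Consider the two samplers
\begin{align*}
A:&\quad(Ur,\ g,\ rg^\top+TV^\top,\ -UT),\\
B:&\quad(f,\ Vs,\ TV^\top,\ fs^\top-UT),
\end{align*}
where $f,g,r,s\in\F_q^2$ and $T\in\F_q^{2\times2}$ are uniform. Both outputs satisfy \eqref{eq:gs}, and their encodings can be computed from the key. For $w=1$ we also define $A'$, which runs $A$ and adds $mc_\perp^\top$ to $\Theta$, and $B'$, which runs $B$ and adds $a_\perp m^\top$ to $\Pi$. Here $m\in\F_q^2$ is uniform. These additions preserve \eqref{eq:gs}. Write $A/B$ for the sampler that chooses between $A$ and $B$ by a fair coin. We proceed in four steps.

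\emph{Step 1: for $w=0$, the sampler $A/B$ is uniform on $W$.} Under $A$, the triple $(f,g,\Pi)$ is uniform and determines $\Theta$. Under $B$, the triple $(f,g,\Theta)$ is uniform and determines $\Pi$.

\emph{Step 2: with samples from $A/B$, the two values of $w$ are indistinguishable.} The sampler uses only the key. Conditioning on invertibility changes the law of the key by $O(1/q)$. So the claim follows by applying SXDH once in each group.

\emph{Step 3: for $w=1$, the samplers $A/B$ and $A'/B'$ are indistinguishable.} In $A$, replacing $T$ by $T-te_1c_\perp^\top$ leaves $\Pi$ unchanged and adds $(tu)c_\perp^\top$ to $\Theta$. Thus adding $(tu)c_\perp^\top$, for uniform $t$, does not change the output distribution of $A$. Suppose we are given $[u]_1$ and vectors $[m_i]_1$ that are either all uniform multiples of $u$ or all uniform. Choose $a,v,c$ and form the key. Run $A/B$, adding $m_ic_\perp^\top$ to $\Theta$ in the $i$-th call to $A$. The result is distributed as $A/B$ in the first case and as $A'/B$ in the second. By SXDH these are indistinguishable.

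In $B$, replacing $T$ by $T+ta_\perp e_1^\top$ leaves $\Theta$ unchanged and adds $a_\perp(tv)^\top$ to $\Pi$. The same argument in $\mathbb G_2$ therefore passes from $A'/B$ to $A'/B'$. This time the reduction is given $[v]_2$ and chooses $u,a,c$. It can run $A'$ because it knows $c$.

\emph{Step 4: for $w=1$, the sampler $A'/B'$ is within $O(1/q)$ of uniform on $W$.} Fix $g\notin\spn(v)$. Then $A'$ is a linear map from the $8$-dimensional space of triples $(r,T,m)$ to the $6$-dimensional space of triples $(f,\Pi,\Theta)$ with $(f,g,\Pi,\Theta)\in W_A$. In its kernel we have $rg^\top+(Tc)v^\top=0$. Since $g$ and $v$ are independent, $r=0$ and $Tc=0$. Hence $T=yc_\perp^\top$ for some $y\in\F_q^2$, and $\Theta=0$ forces $m=Uy$. The kernel has dimension $2$, so the map is onto.

Every $g$ has $q^6$ extensions in $W_A$, and $g\in\spn(v)$ has probability $1/q$. So $A'$ is within $1/q$ of uniform on $W_A$. Transposing \eqref{eq:gs} gives the same statement for $B'$ and $W_B$. The two sets have equal size and overlap in a $1/q$ fraction, which proves the claim.

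The four steps together prove item 2. \qed

\subsection{Proof of Lemma \ref{lem:lift}}
Given $C$ and samples from $\nu_{C,w}$, compute $\Phi,z^0,z^1$ and apply $\Lambda$ to each sample. This simulates the learner's input up to negligible error. An algorithm that outputs $w$ would therefore contradict Lemma~\ref{lem:hidden}.

Suppose instead that we obtain a weight circuit whose distribution $Q$ is within $1/100$ of $\mu_{z^w\mid\Phi}$. We show how to recover $w$. Let $P$ be the image of $\nu_{C,w}$ under $\Lambda$. Call a point of its support \emph{bad} if $|Q(x)/P(x)-1|>1/7$. The bad points have $P$-mass at most $14\,\TV(P,Q)<0.141$.

Take fresh samples $\omega^0,\omega^1$ with $b=0$ and $b=1$ respectively, and lift them to $x^0,x^1$. Both values of $b$ have probability at least $\frac12-2^{-\kappa}$, so with probability at least $0.7$ neither point is bad. The ratio
\[
\frac{Q(x^1)/\Lambda(x^1\mid\omega^1)}{Q(x^0)/\Lambda(x^0\mid\omega^0)}
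\]
is computable, because the normalizing constant of $Q$ cancels. Since $x$ determines $\omega$, the same ratio with $P$ in place of $Q$ equals $2^{-w}$. So if neither point is bad, the ratio is at least $3/4$ for $w=0$ and at most $2/3$ for $w=1$. A majority vote over $\kappa$ independent pairs recovers $w$ except with negligible probability. This again contradicts Lemma~\ref{lem:hidden}. \qed

\section{Omitted Proofs of Section \ref{sec:tri}}\label{app:tri}

\subsection{The Algorithms}
We first prove items 1 and 2 of Theorems~\ref{thm:tri} and~\ref{thm:par}.

\paragraph{Monotone languages.}
By symmetry let $\Gamma$ be negative. Remove the variables that unit clauses set to $1$. The remaining solution set is downward closed, so $i$ is flippable whenever $x_i=1$.

Put $\tau=\epsilon/(4n)$ and take $\poly(n/\epsilon)$ samples. Call $i$ \emph{rare} if it is flippable in less than a $\tau$ fraction of them. Set $\hat z_i=-R$ for rare $i$, and estimate the other coordinates by Fact~\ref{fact:flip}. With high probability, every rare $i$ has $\Pr[x_i=1]\le2\tau$, and every other $i$ has $|\hat z_i-z_i|\le\tau$.

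In that case $\hat z^\top x\le z^\top x+\epsilon/4$ for all $x$. Let $E$ be the event that all rare coordinates are $0$, so that $\mu_{z\mid\Phi}(E)\ge1-\epsilon/2$. On $E$ we also have $\hat z^\top x\ge z^\top x-\epsilon/4$, and hence $\mu_{\hat z\mid\Phi}(x)\ge e^{-\epsilon/2}\mu_{z\mid\Phi}(x)$. The total variation distance is therefore at most $1-e^{-\epsilon/2}(1-\epsilon/2)\le\epsilon$.

\paragraph{2-affine languages.}
After rewriting the formula with unit clauses, equalities and disequalities, each connected component has at most two solutions. The means can be computed directly, and Proposition~\ref{prop:basic} applies.

\paragraph{Implicational languages.}
Every $\Gamma$-formula can be rewritten as a $\{\to\}$-formula, since unit clauses have the form $1\to x$ or $x\to0$. Conversely, take $\rho\in\Gamma$ that is not 2-affine. Order its nonconstant coordinates by setting $i\preceq j$ if $t_i\le t_j$ for all $t\in\rho$. On these coordinates, $\rho$ consists of the indicators of the up-sets. Since $\rho$ is not 2-affine, there are equivalence classes $X\prec Y$ with no class strictly between them. Substitute $x$ on $X$, $y$ on $Y$, $1$ on the other coordinates above $X$, and $0$ on the remaining nonconstant coordinates. Give the constant coordinates their values. The resulting constraint is $x\to y$.

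Goldberg and Jerrum \cite{GJ07} showed that the partition function of the ferromagnetic Ising model with arbitrary local fields has an FPRAS if \#BIS does. Replace each constraint $x\to y$ by the factor $e^{-Mx(1-y)}$. This gives a ferromagnetic Ising model, and a suitable $M=O((R+1)n+\log(1/\xi))$ changes the distribution by at most $\xi$. Each mean is a ratio of two such partition functions, so Proposition~\ref{prop:basic} applies.

\paragraph{Parameter estimation.}
Every $\Gamma^\circ$-formula is a $\Gamma$-formula, and every $\Gamma$-formula with nonsingular covariance is a $\Gamma^\circ$-formula. A full-dimensional 2-affine relation is a whole cube, so if $\Gamma^\circ$ is 2-affine then it is monotone. Items 1 and 2 of Theorem~\ref{thm:par} now follow from the cases above and Proposition~\ref{prop:basic}. For the claim about fatness, when $\Gamma^\circ$ is negative, coordinate $i$ is flippable with probability at least $\Pr[x_i=1]\ge\Var(x_i)\ge\lambda$. The positive case is symmetric. \qed

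\subsection{The Hard Languages}
A \emph{gadget} is a $\Gamma$-formula with \emph{terminal} variables $u_1,\dots,u_j$ and \emph{internal} variables $y$, together with parameters $\theta$ in $[-R,R]$ for the internal variables. Its \emph{weight} is
\[
F(u)=\sum_{y:\ (u,y)\text{ is a solution}}e^{\theta^\top y}.
\]
If $F$ is everywhere positive, its \emph{top coefficient} is the coefficient of $u_1\cdots u_j$ in the multilinear polynomial that represents $\log F$.

\begin{lemma}[Tunable gadgets]\label{lem:gadget}
Suppose $\Gamma$ is not monotone, not 2-affine and not implicational. If $R$ is large enough, then for each $1\le j\le33$ there are gadgets $G_j^+$ and $G_j^-$ with $j$ terminals and everywhere positive weights, with the following properties. The top coefficient of $G_j^-$ is negative. The parameters of $G_j^+$ depend on one real number in a compact interval, and its top coefficient is a positive, nonconstant, analytic function of that number.
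\end{lemma}

\begin{lemma}[No linear dependencies]\label{lem:nondeg}
Suppose also that every relation of $\Gamma$ is full-dimensional. Take one of the gadgets of Lemma~\ref{lem:gadget}, and a set $\mathcal U\subseteq\{0,1\}^j$ on which every coordinate takes both values. Let $\ell$ be a linear function of the internal variables. If for each $u\in\mathcal U$ the function $\ell$ is constant on the solutions with terminals $u$, then $\ell=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tri}, item 3]
Take $R\ge\log2$ large enough for Lemma~\ref{lem:gadget}. Let $\Phi_0$ be the formula of Appendix~\ref{app:hard}, and denote its variables by $u\in\{0,1\}^{n_0}$. Put
\[
H(u)=-2n_0\cdot\#\{\text{clauses of }\Phi_0\text{ violated by }u\}.
\]
This is a polynomial of degree at most $33$, with $O(n_0)$ monomials and coefficients of size $O(n_0)$.

Every real number $\beta$ is a sum of $O(1+|\beta|)$ top coefficients of gadgets $G_j^\pm$. Indeed, $G_j^+$ realizes an interval $[a,a']$ with $0<a<a'$, so $m$ copies realize $[ma,ma']$. These intervals cover a half-line, and copies of $G_j^-$ shift that half-line as far to the left as needed. The parameters can be found by bisection.

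We attach gadgets to the variables $u$, each with fresh internal variables, in rounds $j=33,\dots,1$. The \emph{residual} is $H$ minus the sum of $\log F$ over the gadgets attached so far. In round $j$, for each monomial of degree $j$ in the residual, attach gadgets on its variables whose top coefficients sum to its coefficient. This cancels that monomial, and otherwise changes only monomials that properly divide it. Only subsets of clauses occur, and each gadget changes each coefficient by $O(1)$. So after $33$ rounds we have used $O(n_0^2)$ gadgets and the residual is constant.

Let $\Phi$ be the conjunction of the gadgets. Define $z^w$ by giving the variables $u$ the parameters $-w(\log2)e_1$, and the internal variables their gadget parameters. The marginal of $\mu_{z^w\mid\Phi}$ on $u$ is proportional to $2^{-wu_1}e^{H(u)}$. The non-solutions of $\Phi_0$ have total weight at most $2^{n_0}e^{-2n_0}\le2^{-n_0}$, while any solution with $u_1=0$ has weight $1$. So this marginal is within $2^{-n_0}$ of the distribution in Appendix~\ref{app:hard}.

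Given $u$, the gadgets are independent and have constant size, and their laws do not depend on $w$. Extend the map $\Lambda$ of Appendix~\ref{app:hard} by sampling each gadget from its conditional law. This is a lifting, and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}, item 3]
The language $\Gamma^\circ$ is not monotone, hence not 2-affine, and it is not implicational. Apply the preceding construction to it. Since $\|z^0-z^1\|_2=\log2>2/3$, an estimate with error $1/3$ reveals $w$. By Lemma~\ref{lem:lift}, it suffices to show that $\Cov(\mu_{z^w\mid\Phi})\succeq\Omega(1/n)\,I$ when $C$ is in the support of $\mathcal D_w$.

The law of $u$ is within $2^{-n_0}$ of the one in Appendix~\ref{app:hard}. So $\Cov(u)\succeq I/6$, and each $u_i$ takes each value with probability at least $1/3$. Fix a gadget, and let $\mathcal U$ be the set of patterns on its terminals that have probability at least $2^{-33}/3$. Every coordinate takes both values on $\mathcal U$. By Lemma~\ref{lem:nondeg}, the quadratic form
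\[
\ell\ \longmapsto\ \sum_{u\in\mathcal U}\ \sum_{(u,y),(u,y')\text{ solutions}}\bigl(\ell(y)-\ell(y')\bigr)^2
\]
is positive definite. Only finitely many such forms occur. Given its terminals, each solution of a gadget has probability bounded below by a constant. Hence $\E\Var(\ell(y)\mid u)\ge c_0\|\ell\|_2^2$ for a constant $c_0=c_0(\Gamma,R)>0$.

Now let $v=(v',v'')$ be a unit vector, split into its coordinates on $u$ and on the internal variables. By conditional independence,
\[
\Var(v^\top x)\ge\E\Var(v^\top x\mid u)\ge c_0\|v''\|_2^2 .
\]
This suffices if $\|v''\|_2\ge1/(10\sqrt n)$. Otherwise $\|v''\|_1\le0.1$ and $\|v'\|_2\ge0.99$. The standard deviation of $v^\top x$ is then at least $0.99/\sqrt6-0.1>0.3$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:gadget}}
All constraints below have distinct variables and no constants. The parameters lie in a bounded set that depends only on $\Gamma$, and we take $R$ large enough to contain it.

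\paragraph{One terminal.}
A relation is negative exactly when it is downward closed in the coordinates that are not identically $1$. So there are $\rho\in\Gamma$ of some arity $r$, a nonconstant coordinate $i$, and $t\in\rho$ with $t_i=1$ and $t^{\oplus i}\notin\rho$. Use one constraint $\rho$, with coordinate $i$ as the terminal. Give each other coordinate $l$ the parameter $s(2t_l-1)$, where $s>0$.

Both weights are positive. Every solution with terminal $0$ differs from $t$ in an internal coordinate, so
\[
\log\frac{F(1)}{F(0)}\ge s-r\log2 .
\]
The left side is analytic and unbounded in $s$. It is therefore positive and nonconstant on $[r,r+1]$. This is $G_1^+$. A relation that is not positive gives $G_1^-$ in the same way.

\paragraph{Two correlated variables.}
For $\rho\in\Gamma$ of arity $r$ and $h\in\R^r$, let $\rho_h$ be the distribution on $\rho$ proportional to $e^{h^\top t}$, and let $m(h)$ be its mean. Choose two coordinates $i,j$ as terminals, and use $h$ as the parameters of the others. The weight of this gadget is a nonnegative $2\times2$ matrix whose determinant has the sign of $\Cov_{\rho_h}(t_i,t_j)$. We make two claims about these matrices.

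\emph{Some such matrix $N$ has negative determinant.} Suppose not, and fix $\rho\in\Gamma$. Since $\partial m_i/\partial h_j=\Cov_{\rho_h}(t_i,t_j)\ge0$, the map $m$ is coordinatewise nondecreasing. Take $t,t'\in\rho$ and $L\ge1$. Let $h_i$ be $L$ if $t_i=1$, be $-L$ if $(t_i,t'_i)=(0,1)$, and be $-L^2$ if $t_i=t'_i=0$. Define $h'$ by exchanging $t$ and $t'$. As $L\to\infty$ we have $m(h)\to t$ and $m(h')\to t'$.

Let $h''$ be the coordinatewise maximum of $h$ and $h'$. By monotonicity, $m_i(h'')\to1$ wherever $t\vee t'$ is $1$. A tuple with a $1$ anywhere else has weight at most $e^{rL-L^2}$ under $h''$, while $t$ has weight at least $1$. So $m(h'')\to t\vee t'$. A vertex of the cube in the convex hull of $\rho$ belongs to $\rho$, so $\rho$ is closed under $\vee$. Complementing all coordinates shows that it is closed under $\wedge$. A relation closed under both operations is a conjunction of implications and unit clauses \cite{CKZ08,DGJ10}. Thus $\Gamma$ is implicational, a contradiction.

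\emph{Some such matrix $A$ is nonsingular and has at most one zero entry.} Suppose not, and fix $\rho\in\Gamma$. Call two nonconstant coordinates equivalent if they always agree on $\rho$ or always disagree. A nonsingular matrix with two zeros is diagonal or antidiagonal. So inequivalent coordinates are uncorrelated under every $\rho_h$. Choose one representative of each class, and let $h$ be supported on the representatives. All mixed second derivatives of $\log\sum_{t\in\rho}e^{h^\top t}$ vanish, so the moment generating function of the representatives factorizes. They are therefore independent under the uniform distribution on $\rho$, and every assignment to them occurs. Thus $\rho$ is defined by its constant coordinates and its equivalences. So $\Gamma$ is 2-affine, a contradiction.

\paragraph{Arms.}
Joining two gadgets in series, at an internal variable with parameter $0$, multiplies their matrices. Exchanging the terminals of a gadget transposes its matrix. The matrix $P=AA^\top$ has positive entries, because $A$ has a column with no zero. So does $NP$, because $N$ has no zero row. We define two \emph{arms}, with matrices $P\cdot P$ and $P\cdot(NP)$. Each consists of two halves with positive matrices. The first has positive determinant and the second has negative determinant.

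\paragraph{Stars.}
For $j\ge2$, take an internal variable $y_0$ with parameter $s$, and join each terminal $u_i$ to $y_0$ by an arm with matrix $B_i$. Put $\varrho_i(a)=B_i(a,1)/B_i(a,0)$. Then
\[
\log F(u)=\sum_{i=1}^j\log B_i(u_i,0)+\log\Bigl(1+e^s\prod_{i=1}^j\varrho_i(u_i)\Bigr).
\]
The first sum does not contribute to the top coefficient. As $s\to-\infty$, that coefficient is
\[
e^s\prod_{i=1}^j\bigl(\varrho_i(1)-\varrho_i(0)\bigr)+O(e^{2s}).
\]
The factor $\varrho_i(1)-\varrho_i(0)$ has the sign of $\det B_i$. For $G_j^+$ use only arms of the first kind, and for $G_j^-$ use exactly one arm of the second kind. For all sufficiently negative $s$, the top coefficient has the required sign. It is analytic, not identically zero, and tends to $0$, so it is nonconstant on every interval. \qed

\subsubsection{Proof of Lemma \ref{lem:nondeg}}
Every function of one bit is affine. This gives the following observation.
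\begin{quote}
$(*)$ On a full-dimensional set with a distinguished coordinate $a$, a linear function of the other coordinates that is determined by $a$ must be zero.
\end{quote}
This proves the lemma for $j=1$.

Next, two full-dimensional formulas that share exactly one variable $a$ have a full-dimensional conjunction. To see this, suppose $\ell_1(a,y)+\ell_2(y')$ is constant on the solutions, where $y$ and $y'$ are the private variables of the two formulas. Both formulas allow both values of $a$. Fixing $(a,y)$ shows that $\ell_2$ is determined by $a$, so $\ell_2=0$ by $(*)$. Then $\ell_1$ is constant on the solutions of the first formula, so $\ell_1=0$. It follows that every arm is full-dimensional.

For a star, write $\ell=\beta y_0+\sum_i\ell_i$, where $\ell_i$ involves the internal variables of arm $i$. Fix $i$. Every pair of values $(u_i,y_0)$ occurs in some solution with $u\in\mathcal U$, since all the arms have positive matrices. Varying only the interior of arm $i$ shows that $\ell_i$ equals some function $\psi(u_i,y_0)$ on all solutions of that arm.

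Set the variable between the two halves of the arm to $0$. Both halves have positive matrices. So we can choose a solution of the first half for each value of $u_i$, and independently a solution of the second half for each value of $y_0$. Evaluating $\ell_i$ on the four combinations shows that $\psi$ is a function of $u_i$ plus a function of $y_0$. Hence $\psi$ is affine, and $\ell_i=0$ because the arm is full-dimensional. Finally, $y_0$ takes both values for every $u$, so $\beta=0$. \qed

\section{Omitted Proofs of Section \ref{sec:thr}}\label{app:thr}

Put $p=\sigma(R)$ and $c=1/(1-p)=1+e^R$, so that
\[
d_c=\frac{c}{ek\,p^{k-1}}.
\]
Throughout, $k$ is sufficiently large in terms of $R$ and $\eta$. The proof uses one lemma on each side of the threshold.

For a literal $\ell$, let $t_\ell\in[1-p,p]$ be the probability under $\mu_z$ that it is true. Put $s(t)=t\,e^{c(1-t)/k}$. For a set $A$ of literals on distinct variables, let $s(A)=\prod_{\ell\in A}s(t_\ell)$. We also write $A$ for the event that all these literals are true, and we identify a set of clauses with the event that they all hold.

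\begin{lemma}\label{lem:lll}
Let $\Phi$ be a $(k,d)$-formula with $d\le(1-\eta)d_c$. For every set $\Psi$ of clauses of $\Phi$ and every $A$, we have $\mu_z(\Psi)>0$ and $\mu_z(A\mid\Psi)\le s(A)$.
\end{lemma}

\begin{lemma}\label{lem:grow}
If $D\ge(1+\eta)d_c-1$, then the map $\phi$ in \eqref{eq:rec} satisfies $\phi(h)-R\ge(1+\eta/4)(h-R)$ for all $h\ge R$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:thr}}
\paragraph{Below the threshold.}
If $i$ is not flippable, then some clause containing $x_i$ has all of its other $k-1$ literals false. The function $s$ is increasing on $[0,1]$ when $k\ge c$, and $s(p)=pe^{1/k}$. By Lemma~\ref{lem:lll}, the probability that $i$ is not flippable is at most
\[
d\,s(p)^{k-1}\le e\,d\,p^{k-1}\le c/k .
\]
Fact~\ref{fact:flip} and a union bound give the sample complexity. For distribution learning, estimate $z$ to $\ell_\infty$-error $\epsilon/(2n)$. Then $\mu_{\hat z\mid\Phi}\ge e^{-\epsilon}\mu_{z\mid\Phi}$ pointwise, so the total variation distance is at most $\epsilon$.

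\paragraph{Above the threshold.}
We may assume $d=\lceil(1+\eta)d_c\rceil$. Put $D=d-1$. We define rooted formulas $T_j$ in which every variable has parameter $R$. The formula $T_0$ is a single unconstrained variable. The formula $T_{j+1}$ has a new root $x$ and $D$ clauses $x\vee\neg y_1\vee\dots\vee\neg y_{k-1}$, where all the $y$'s are roots of disjoint copies of $T_j$. The root has degree at most $d-1$, and every other variable has degree at most $d$.

The log-odds $h_j$ of the root satisfy $h_0=R$ and $h_{j+1}=\phi(h_j)$. Since $h_1>R$, Lemma~\ref{lem:grow} shows that $h_j$ grows geometrically. Since $T_j$ has at most $(Dk)^j$ variables, $h_j$ is at least a fixed positive power of the size of $T_j$ for large $j$. Changing the parameter of the root from $R$ to $-R$ changes the distribution by at most $e^{2R-h_j}$ in total variation distance. This proves the unconditional lower bound.

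For hardness, write the gate and output constraints of $C$ as clauses on at most three wire variables. Add a chain of equalities so that there are $g=\lceil(\log2)/R\rceil$ copies of $b$ in all. The resulting formula $\Phi_1$ has $n_1\ge\kappa$ variables, and its degree is bounded by an absolute constant, which is less than $d$. In $z^w$, give each copy of $b$ the parameter $-w(\log2)/g$, and give the other variables of $\Phi_1$ the parameter $0$.

Choose the least $j$ with $h_j\ge2n_1+\log k$. Then $T_j$ has size $\poly(n_1)$. Pad each clause of $\Phi_1$ to width $k$ with the negated roots of fresh copies of $T_j$. Together with these trees, this gives a $(k,d)$-formula $\Phi$.

Now sum over the variables of the trees. Up to a common constant, a clause of $\Phi_1$ contributes the factor $1$ if it is satisfied. Otherwise it contributes at most
\[
1-\sigma(h_j)^k\le ke^{-h_j}\le e^{-2n_1}.
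\]
So the non-solutions of $\Phi_1$ have total weight at most $2^{-n_1}$, while each solution has weight $2^{-wb}$.

Given a solution of $\Phi_1$, the trees are independent, each with the law of $T_j$. This law can be sampled from the root down, with computable probabilities. Let $\Lambda$ evaluate the circuit and sample the trees. This is a lifting, and Lemma~\ref{lem:lift} completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:lll}}
This is the induction behind the lopsided local lemma, with weights that depend on the bias of each literal. Put $\theta=e^{1+c/k}p^{k-1}$. For large $k$ we have $\theta<1$ and
\begin{equation}\label{eq:cond}
\frac{d\,\theta}{1-\theta}\le\frac{(1-\eta)e^{c/k}}{1-\theta}\cdot\frac ck\le\frac ck .
\end{equation}
For a clause $Q$, let $\bar Q$ be the set of negations of its literals. For every literal $\ell$ of $Q$,
\begin{equation}\label{eq:clause}
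s(\bar Q)\le s(1-t_\ell)\,s(p)^{k-1}\le(1-t_\ell)\,\theta .
\end{equation}

We induct on $|\Psi|$. The empty case holds because $s(t)\ge t$. For any $Q\in\Psi$, the induction hypothesis gives $\mu_z(\Psi)\ge(1-s(\bar Q))\,\mu_z(\Psi\setminus\{Q\})>0$.

Let $\Psi_1$ be the set of clauses of $\Psi$ that contain a literal of $A$, and let $\Psi_2$ be the rest. Setting the literals of $A$ to true cannot turn a violated clause of $\Psi_2$ into a satisfied one. So $\mu_z(\Psi_2\mid A)\le\mu_z(\Psi_2)$, or equivalently $\mu_z(A\mid\Psi_2)\le\mu_z(A)$.

Next, add the clauses of $\Psi_1$ to $\Psi_2$ one at a time. Each step conditions on a proper subset of $\Psi$, so the induction hypothesis applies. Each literal of $A$ lies in at most $d$ clauses. Using \eqref{eq:clause}, the inequality $1-y\ge e^{-y/(1-y)}$, and \eqref{eq:cond}, we get
\[
\mu_z(\Psi_1\mid\Psi_2)\ge\prod_{Q\in\Psi_1}\bigl(1-s(\bar Q)\bigr)\ge\prod_{\ell\in A}\bigl(1-(1-t_\ell)\theta\bigr)^d\ge\prod_{\ell\in A}e^{-c(1-t_\ell)/k}.
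\]
Therefore $\mu_z(A\mid\Psi)\le\mu_z(A\mid\Psi_2)/\mu_z(\Psi_1\mid\Psi_2)\le s(A)$. \qed

\subsubsection{Proof of Lemma \ref{lem:grow}}
Write $h=R+\delta$ and $a=1+\eta/4$. Choose $\delta_0>0$, independent of $k$, such that $1-\sigma(R+\delta_0)\ge1/(ac)$. The derivative of $\log\sigma$ is $1-\sigma$, and $-\log(1-y)\ge y$. Hence
\begin{equation}\label{eq:low}
\phi(h)-R\ge D\,\sigma(h)^{k-1}\ge\frac{D}{d_c}\cdot\frac{c}{ek}\exp\Bigl(\frac{(k-1)\min\{\delta,\delta_0\}}{ac}\Bigr).
\end{equation}

If $\delta\le\delta_0$, the inequality $e^y\ge ey$ bounds the right side below by
\[
\frac{D}{d_c}\cdot\frac{k-1}{k}\cdot\frac\delta a .
\]
This is at least $a\delta$ for large $k$, because $D/d_c\ge1+\eta-1/d_c$ and $a^2<1+\eta$.

If $\delta\ge\delta_0$ and $h\le2\log k$, the right side of \eqref{eq:low} is exponentially large in $k$. It therefore exceeds $4\log k\ge a\delta$.

If $h\ge2\log k$, then $1-\sigma(h)^{k-1}\le ke^{-h}\le e^{-h/2}$. So $\phi(h)-R\ge Dh/2\ge a\delta$. \qed

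\end{document}
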